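# A Short Proof of the Contraction Theorem for the Branch-and-Lift Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the theorem of Houska and Chachuat that the image of the control parameterization error contracts exponentially when the basis has a certain exponential approximation property. For control-affine systems with globally Lipschitz data and $L^2$-bounded controls, one integration by parts bounds the diameter of this image by the error in approximating step functions. The bound holds for every orthogonal system, and the theorem follows from it. We also show that no basis has the required exponential property. For uniformly bounded controls, Legendre polynomials of order $M$ give the rate $1/M$, which no basis improves in general. Finally, without state constraints and with exhaustive branching, convergent enclosures of any rate ensure finite termination, provided that the lifting test is made at the final time only.

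**Keywords** Optimal control · Deterministic global optimization · Control parameterization

## 1 Introduction

A direct method can certify global optimality for an optimal control problem only if it accounts for the controls that its parameterization leaves out. The branch-and-lift algorithm of Houska and Chachuat [1] does so by enclosing the state errors of all the controls that share their first $M+1$ expansion coefficients. The main convergence result, Theorem 4.1 of [1], states that this set of errors contracts exponentially in $M$ under an approximation assumption on the basis. Two lines of earlier work bear on this result.

**Linearization and Duality** The only proof known to us is the one in [1, Appendix A]. It expands the dynamics around the response to the truncated control, bounds the remainders on an a priori enclosure, and splits the error between two auxiliary differential equations. The linear part is then estimated through its fundamental matrix, its support function and convex duality. The same authors later obtained run-time bounds in Hilbert space [2], under regularity conditions that measure a perturbation against well-approximable test functions. We take from [1] the idea of subtracting a combination of basis functions from a test function.

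**Integrated Control Deviations** In mixed-integer optimal control, Sager, Bock and Diehl [3] bound the distance between two trajectories by the integrated difference of their controls. Lemma 3.1 below is a version of this known estimate, and we prove it in full.

The simplification in this paper comes from the observation that the truncated control has no effect on the *diameter* of the error set. It suffices to compare two admissible controls with the same coefficients. No linearization is then needed, and the only test functions are the indicators of the intervals $[0,t]$. The contributions are:

(i) a bound on the diameter for Lipschitz dynamics, $L^2$-bounded controls and any orthogonal system, which yields the theorem of [1] with constants uniform in time and in the coefficients (Theorem 4.1); and

(ii) a proof that the approximation assumption of [1] cannot be satisfied, together with the sharp rate $1/M$ for uniformly bounded controls (Sect. 5.1).

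In view of (ii), the theorem of [1] is vacuous as printed. Our proof in (i) does not exploit this, and the bound on which it rests applies to the bases used in practice.

Sect. 2 states the problem, and Sects. 3 and 4 contain the whole proof. Sect. 5 discusses attainable rates and the finite termination theorem of [1], which needs a correction. Sect. 6 concludes.

## 2 Problem Statement

For $u\in L^2[0,T]^{n_u}$, let $x(\cdot,u)$ denote the solution of

$$\dot x(t)=f(x(t))+G(x(t))\,u(t),\qquad x(0)=x_0\in\mathbb R^{n_x}. \tag{1}$$

A control is *admissible* if $u(t)\in\mathbb F_u(t)$ for almost all $t$, where the sets $\mathbb F_u(t)\subset\mathbb R^{n_u}$ are given. Let $\mu:[0,T]\to(0,\infty)$ be a bounded measurable weight, and write $\langle u,\varphi\rangle_\mu:=\int_0^T u\varphi\mu\,dt$. Let $\Phi_0,\Phi_1,\ldots\in L^2[0,T]$ be orthogonal for this product, with $\sigma_i:=\langle\Phi_i,\Phi_i\rangle_\mu>0$.

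For $a=(a_0,\dots,a_M)$, let $\mathbb U_M(a)$ be the set of admissible controls with $\langle u,\Phi_i\rangle_\mu=\sigma_ia_i$ for all $i\le M$. Put $\mathbb D_M:=\{a\mid\mathbb U_M(a)\ne\varnothing\}$ and $y(t,a):=x\big(t,\sum_{i=0}^M a_i\Phi_i\big)$.

**Definition 2.1** ([1]) For $a\in\mathbb D_M$, the *image of the control parameterization error* is

$$\mathbb E_M(t,a):=\{x(t,u)-y(t,a)\mid u\in\mathbb U_M(a)\}.$$

We use the following conditions.

- **B1:** The functions $f$ and $G$ are globally Lipschitz, with a common constant $L$.
- **B2:** There is $\gamma<\infty$ such that $\|u\|_2\le\gamma$ for all admissible $u$.
- **B3:** The function $1/\mu$ is piecewise smooth.

Here *piecewise smooth* means $C^\infty$ up to the endpoints on each of finitely many subintervals, with jumps allowed.

All three conditions are used in [1]. Condition B1 is Assumption A2 of that paper without its smoothness requirement. Condition B2, in the weighted norm, is what [1] draws from its Assumption A4 that the sets $\mathbb F_u(t)$ are compact. Condition B3 is used tacitly in the proof of [1, Theorem A.1], and it makes the weighted and unweighted norms equivalent. The literal statement, with A2 and A4 in place of B1–B3, is covered in Remark 5.1.

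**Assumption 2.1** *The functions $\Phi_i$ are smooth. For each piecewise smooth $\omega:[0,T]\to\mathbb R$, there are $C_\omega,c_\omega>0$ and functions $\varphi_M\in\operatorname{span}(\Phi_0,\dots,\Phi_M)$ such that $|\omega-\varphi_M|\le C_\omega e^{-c_\omega M}$ almost everywhere, for all $M$.*

This is implied by Assumption 4.1 of [1]. We do not need the further condition $\sum_i\sigma_i=\infty$ imposed there.

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_p$ for the unweighted $L^p$ norm, and $\chi_t$ for the indicator of $[0,t]$. For a subspace $S\subseteq L^2[0,T]$, we set

$$\operatorname{dist}(\omega,S):=\inf_{\psi\in S}\|\omega-\psi\|_2,\qquad \delta(S):=\sup_{t\in[0,T]}\operatorname{dist}(\chi_t,S).$$

Finally, $V_M:=\operatorname{span}(\Phi_0,\dots,\Phi_M)$ and $\delta_M:=\delta(\mu V_M)$.

## 3 Background

This section proves the two facts that we need, one about the dynamics and one about approximation.

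### 3.1 Dependence of the State on the Integrated Control

**Lemma 3.1** *Let B1 hold and let $R\ge0$. There is $K<\infty$ such that, whenever $\|u\|_1,\|v\|_1\le R$,*

$$\|x(\cdot,u)-x(\cdot,v)\|_\infty\le K\|W\|_\infty,\qquad\text{where } W(t):=\int_0^t(u-v)\,ds.$$

*Proof* Write $x:=x(\cdot,u)$, $z:=x(\cdot,v)$ and $\ell(t):=\int_0^t|\dot z|\,ds$. Since $|z-x_0|\le\ell$, we have

$$\dot\ell\le|f(x_0)|+|G(x_0)||v|+L(1+|v|)\,\ell.$$

Gronwall's lemma gives $\ell(T)\le\bar\ell:=(T|f(x_0)|+R|G(x_0)|)\,e^{L(T+R)}$. Hence $B:=G(z)$ is absolutely continuous, with $\|\dot B\|_1\le L\bar\ell$ and $\|B\|_\infty\le|G(x_0)|+L\bar\ell$.

Subtract the equations for $x$ and $z$, and integrate the term $B(u-v)=B\dot W$ by parts:

$$x(t)-z(t)=\int_0^t\big[f(x)-f(z)+(G(x)-G(z))u\big]\,ds+B(t)W(t)-\int_0^t\dot BW\,ds.$$

It follows that

$$|x(t)-z(t)|\le L\int_0^t(1+|u|)\,|x-z|\,ds+\big(|G(x_0)|+2L\bar\ell\big)\|W\|_\infty.$$

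Gronwall's lemma gives the claim with $K:=(|G(x_0)|+2L\bar\ell)\,e^{L(T+R)}$. □

### 3.2 Uniformity of Exponential Rates

The constants in Assumption 2.1 depend on $\omega$. In [1], the assumption is applied to a kernel that varies with $t$, $a$ and $M$, and the constants are taken to be uniform without proof. If such uniformity is granted for the functions $\chi_t/\mu$, the next lemma can be skipped. It supplies the uniformity by a standard category argument; compare [4].

**Lemma 3.2** *Let $S_0,S_1,\dots$ be subspaces of $L^2[0,T]$. If $\operatorname{dist}(\omega,S_M)$ decays exponentially in $M$ for each $\omega\in C^\infty[0,T]$, then so does $\delta(S_M)$.*

*Proof* The sets

$$\{\omega\in C^\infty[0,T]\mid \operatorname{dist}(\omega,S_M)\le ne^{-M/n}\text{ for all }M\},\qquad n=1,2,\dots,$$

are closed, convex and symmetric, and they cover the Fréchet space $C^\infty[0,T]$. By Baire's theorem one of them has an interior point, and it is therefore a neighborhood of $0$. Thus there are $n$, $k$ and $C$ such that

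$$\operatorname{dist}(\omega,S_M)\le C\|\omega\|_{C^k}\,e^{-M/n}\qquad\text{for all }\omega\in C^\infty[0,T]\text{ and all }M.$$

Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<h\le1$, the function $\omega(s):=\eta((s-t)/h)$ satisfies $\|\chi_t-\omega\|_2\le h^{1/2}$. Therefore

$$\operatorname{dist}(\chi_t,S_M)\le h^{1/2}+C\|\eta\|_{C^k}\,h^{-k}e^{-M/n}\qquad\text{for all }t.$$

The choice $h:=e^{-M/(n(k+1))}$ makes both terms exponentially small. □

## 4 Contraction of the Image in the State Space

The second part of the following theorem is Theorem 4.1 of [1].

**Theorem 4.1** *Let B1 and B2 hold, and let $K$ be the constant of Lemma 3.1 for $R=\gamma\sqrt T$.*

1. *For every orthogonal system, and for all $M\in\mathbb N$, $a\in\mathbb D_M$ and $t\in[0,T]$,*

$$\operatorname{diam}\mathbb E_M(t,a)\le2\gamma K\,\delta_M. \tag{2}$$

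2. *If B3 and Assumption 2.1 also hold, there are $C_E^0\in\mathbb R$ and $C_E^1>0$ such that, for all $M\in\mathbb N$, $a\in\mathbb D_M$ and $t\in[0,T]$,*

$$\operatorname{diam}\mathbb E_M(t,a)\le\exp\big(C_E^0-C_E^1M\big).$$

*Proof* The difference of two points of $\mathbb E_M(t,a)$ is $x(t,u)-x(t,v)$ for some $u,v\in\mathbb U_M(a)$, because $y(t,a)$ cancels. These controls have the same coefficients, so $\int_0^T\psi\,(u-v)\,d\tau=0$ for every $\psi\in\mu V_M$. By the Cauchy–Schwarz inequality,

$$\left|\int_0^s(u-v)\,d\tau\right|=\left|\int_0^T(\chi_s-\psi)(u-v)\,d\tau\right|\le2\gamma\,\|\chi_s-\psi\|_2 .$$

Take the infimum over $\psi$ and then the supremum over $s$. Lemma 3.1 now gives (2).

For the second part, let $\omega$ be smooth. Assumption 2.1, applied to $\omega/\mu$, yields $\varphi_M\in V_M$ for which $\|\omega-\mu\varphi_M\|_2$ decays exponentially, since $\mu$ is bounded. By Lemma 3.2, $\delta_M$ decays exponentially, and the claim follows from (2). □

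*Remark 4.1* Under B1–B3, the same argument also locates the image. The truncation $v=\sum_{i\le M}a_i\Phi_i$ has the same first $M+1$ coefficients as any $u\in\mathbb U_M(a)$, and Bessel's inequality gives $\|v\|_2\le\gamma(\sup\mu/\inf\mu)^{1/2}$. Applying the proof to this pair shows that $\mathbb E_M(t,a)$ lies in the ball of radius $C\delta_M$ about the origin, with $C$ independent of $M$, $t$ and $a$.

*Remark 4.2* If the $\Phi_i$ are complete in the weighted $L^2$ space, then $\delta_M\to0$. Indeed, no nonzero $L^2$ function is orthogonal to all the $\mu\Phi_i$. The continuous functions $t\mapsto\operatorname{dist}(\chi_t,\mu V_M)$ therefore decrease to zero, and they do so uniformly by Dini's theorem.

## 5 Attainable Rates and Finite Termination

This section examines the scope of the contraction theorem. None of it is used in the proof above.

### 5.1 Attainable Rates

We start with a dimension count familiar from the theory of $n$-widths [5].

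**Lemma 5.1** *Let $S\subseteq L^2[0,T]$ be a subspace of dimension at most $M+1$, and put $h:=T/(M+2)$. There is a function $w\perp S$ with $|w|\le1$ and with $w=1$ on an interval of length $h$. In particular, $|\int_0^tw\,ds|\ge h/2$ at an endpoint $t$ of this interval.*

*Proof* The step functions on $M+2$ equal cells form a space of dimension $M+2$, so a nonzero one is orthogonal to $S$. Divide it by a value of largest modulus. The primitive of the result increases by $h$ across the corresponding cell. □

**Proposition 5.1** *No system $\{\Phi_i\}$ satisfies Assumption 2.1, even if the assumption is required only for smooth $\omega$.*

*Proof* Otherwise $\delta(V_M)$ would decay exponentially, by Lemma 3.2. But Lemma 5.1 with $S=V_M$ gives $h/2\le|\int_0^T\chi_tw\,ds|\le\sqrt T\,\delta(V_M)$, where $h=T/(M+2)$. □

*Remark 5.1* Proposition 5.1 uses none of B1–B3. Hence Theorem 4.1 of [1] also holds, vacuously, when its hypotheses are read literally and B2 and B3 are not granted. The proposition contradicts the claim in [1, Remarks 4.1 and 4.2] that Legendre polynomials satisfy the assumption. For functions with jumps the obstruction is immediate, since no continuous function is within $1/3$ of $\chi_{T/2}$ almost everywhere.

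No other choice of hypothesis on the basis can secure exponential contraction for all systems, as the next example shows.

*Example 5.1* Let $\dot x_1=u$, $\dot x_2=q(x_1)$, $x(0)=0$ and $\mathbb F_u(t)=[-1,1]$. Here $q$ is smooth and globally Lipschitz, with $q(\xi)=\xi^2$ for $|\xi|\le T$. Given any orthogonal system, take $w$ from Lemma 5.1 with $S=\mu V_M$. The controls $0$ and $\pm w$ belong to $\mathbb U_M(0)$. Comparing $w$ with $-w$ gives

$$\sup_{t\in[0,T]}\operatorname{diam}\mathbb E_M(t,0)\ge\frac{T}{M+2}.$$

Since $x_1(\cdot,w)$ has slope $1$ on an interval of length $h$, comparing $w$ with $0$ gives

$$\operatorname{diam}\mathbb E_M(T,0)\ge\int_0^Tx_1(t,w)^2\,dt\ge\frac{T^3}{12(M+2)^3}.$$

Thus exponential contraction fails even at the final time.

The first of these lower bounds has the right order. The proof of the following result is in Appendix A.

**Proposition 5.2** *Let B1 hold, let $\mu=1$, and let the $\Phi_i$ be the Legendre polynomials on $[0,T]$. Suppose that $\|u\|_\infty\le\beta$ for all admissible $u$, and let $K$ be the constant of Lemma 3.1 for $R=\beta T$. Then, for all $M\in\mathbb N$, $a\in\mathbb D_M$ and $t\in[0,T]$,*

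$$\operatorname{diam}\mathbb E_M(t,a)\le\frac{\pi\beta KT}{M+2}.$$

### 5.2 Finite Termination Without an Exponential Rate

The termination result [1, Theorem 5.1] assumes exponentially contracting enclosures of $\mathbb E_M$, which do not exist in Example 5.1. We show that no rate is needed, but that the lifting test must be changed.

Consider minimizing $\Psi(x(T,u))$ over admissible controls, without state constraints, where $\Psi$ has Lipschitz constant $L_\Psi$. The algorithm of [1] maintains an order $M$ and a finite family $\mathcal A$ of coefficient boxes. For each box $\mathbb A$ it uses nonempty compact sets satisfying

$$\underline{\mathbb Y}(t,\mathbb A)\subseteq\{y(t,a)\mid a\in\mathbb A\}\subseteq\overline{\mathbb Y}(t,\mathbb A),\qquad \overline{\mathbb E}_M(t,\mathbb A)\supseteq\bigcup_{a\in\mathbb A\cap\mathbb D_M}\mathbb E_M(t,a).$$

Let $Z_M(t,\mathbb A)$ be the Minkowski sum of $\overline{\mathbb Y}(t,\mathbb A)$ and $\overline{\mathbb E}_M(t,\mathbb A)$. The lower bound of a box is the minimum of $\Psi$ on $Z_M(T,\mathbb A)$. Its upper bound is $\min_y\max_e\Psi(y+e)$, with $y\in\underline{\mathbb Y}(T,\mathbb A)$ and $e\in\overline{\mathbb E}_M(T,\mathbb A)$. Put

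$$D(t):=\max_{\mathbb A\in\mathcal A}\operatorname{diam}Z_M(t,\mathbb A),\quad m(t):=\max_{\mathbb A\in\mathcal A}\operatorname{diam}\overline{\mathbb E}_M(t,\{\operatorname{mid}\mathbb A\}),\quad d:=\max_{\mathbb A\in\mathcal A}\operatorname{diam}\mathbb A.$$

Given $\varepsilon,\varrho>0$, and starting from $M=0$, each iteration performs the following steps.

1. Discard the boxes that miss $\mathbb D_M$ or whose lower bound exceeds some upper bound.
2. Stop if no box remains, or if the least upper bound exceeds the least lower bound by at most $\varepsilon$.
3. Lift all boxes to order $M+1$ if $D(t)\le(1+\varrho)m(t)$ for all $t\in[0,T]$.
4. Subdivide a box.

The branching is *exhaustive* if $d\to0$ along every infinite run in which $M$ is eventually constant.

**Theorem 5.1** *In this setting, let the branching be exhaustive, and let the test in Step 3 be made at $t=T$ only. Suppose that there are numbers $r_M\to0$ and $C_M<\infty$ such that, at order $M$, we have $m(T)\le r_M$, and $D(T)\le m(T)+C_Md$ whenever $d$ is sufficiently small. Then the algorithm terminates finitely.*

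*Proof* Suppose that it does not. Both bounds of a box are values of $\Psi$ on $Z_M(T,\mathbb A)$. Considering the box with the least lower bound, we find that $\varepsilon<L_\Psi D(T)$ in every iteration. A lifting at order $M$ thus requires $\varepsilon<L_\Psi(1+\varrho)r_M$, so there are finitely many liftings. From some iteration on, $M$ is fixed, the test fails, and $d\to0$. Eventually

$$D(T)\le m(T)+C_Md\le\frac{D(T)}{1+\varrho}+C_Md.$$

This forces $D(T)\to0$, a contradiction. □

Assumptions 5.1 and 5.2 of [1] imply the two enclosure conditions. Under B1–B3, these conditions can also be met for every complete orthogonal system. Take for $\overline{\mathbb E}_M$ the ball of Remark 4.1, whose radius tends to zero by Remark 4.2, and any $\overline{\mathbb Y}$ of diameter $O(\operatorname{diam}\mathbb A)$ at each fixed order.

*Example 5.2* With the test made at all times, as in [1], termination can fail. Let $n_x=n_u=T=1$, $f=G=0$, $x_0=0$, $\Psi(x)=x$ and $\mathbb F_u(t)=[-1,1]$. Use Legendre polynomials, start from the box $[-1,1]$, and always bisect a largest box. The enclosures

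$$\underline{\mathbb Y}=\{0\},\qquad\overline{\mathbb Y}(t,\mathbb A)=t\operatorname{diam}(\mathbb A)\,[-1,1],\qquad\overline{\mathbb E}_M(t,\mathbb A)=t^2e^{-M}[-1,1]$$

are valid and satisfy Assumptions 5.1 and 5.2 of [1]. At $M=0$ we have $D(t)=2td+2t^2$ and $m(t)=2t^2$. The test fails for $0<t<d/\varrho$, so no lifting occurs. Every upper bound equals $1$, every lower bound is at most $-1$, and no box is discarded. For $\varepsilon<2$ the algorithm never stops.

Theorem 5.1 of [1] therefore does not hold as printed. The last display of its proof uses $e^{-C^1_{\mathbb E}M^*}\le e^{-C^1_{\mathbb E}\overline M}$, whereas $M^*\le\overline M$ gives the reverse inequality.

## 6 Conclusions

The contraction theorem of [1] follows from comparing two controls with the same coefficients and integrating by parts once. The resulting estimate (2) needs only Lipschitz control-affine dynamics and $L^2$-bounded controls, and it remains informative although the exponential hypothesis of [1] cannot be met. For uniformly bounded controls, the best worst-case rate is $1/M$. Without state constraints, this rate suffices for finite termination under the conditions of Theorem 5.1. Termination with state constraints has not been addressed here.

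## Appendix A: Proof of Proposition 5.2

We use Bohr's inequality [6]. *Let $g$ be a bounded measurable $2\pi$-periodic function whose Fourier coefficients vanish at all frequencies $|k|<n$, where $n\ge1$. Then its primitive $H$ of mean zero satisfies $\|H\|_\infty\le\frac{\pi}{2n}\|g\|_\infty$.* (This form follows from the one for trigonometric polynomials by taking Fejér means.)

Let $w:[-1,1]\to[-1,1]$ be measurable and orthogonal to all polynomials of degree at most $M$. Let $g$ be the odd $2\pi$-periodic function with $g(\theta)=w(\cos\theta)$ on $(0,\pi)$. Since $\sin k\theta/\sin\theta$ is a polynomial of degree $k-1$ in $\cos\theta$, we have $\int_0^\pi g(\theta)\sin k\theta\,d\theta=0$ for $1\le k\le M+1$. Bohr's inequality therefore applies with $n=M+2$. For $\theta\in[0,\pi]$, integration by parts gives

$$\left|\int_{\cos\theta}^1w\,ds\right|=\left|H(\theta)\sin\theta-\int_0^\theta H(\tau)\cos\tau\,d\tau\right|\le2\|H\|_\infty\le\frac{\pi}{M+2},$$

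because $\sin\theta+\int_0^\theta|\cos\tau|\,d\tau\le2$. As $w$ has mean zero, the same bound holds for $\int_{-1}^{\cos\theta}w\,ds$.

Now let $u,v\in\mathbb U_M(a)$; we may assume $\beta>0$. For each unit vector $c$, apply this bound to $c^{\mathsf T}(u-v)/(2\beta)$, rescaled from $[0,T]$ to $[-1,1]$. This gives $|\int_0^t(u-v)\,ds|\le\pi\beta T/(M+2)$ for all $t$, and Lemma 3.1 completes the proof. □
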